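# Instability in Diffusion ODEs Revisited: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion reconstruction sends an image to noise and back along the probability flow ODE, so its accuracy depends on how much the generation mapping amplifies errors. The main theorem of Zhang et al. (arXiv:2506.18290) asserts that, for sparse generation distributions, this mapping is unstable at a real image with probability tending to one as the dimension grows. We show that *this theorem is false as stated, so it has no proof at full strength*. One of its limits fails for every model satisfying its assumptions, and in an explicit example the probability of instability tends to zero. We then recover the conclusion under an additional geometric assumption: a real image should be closer to the convex hull of the modes than to any single mode. The corrected theorem covers a larger range of thresholds than the original claim. Its proof uses one monotone quantity and Jensen's inequality.

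## 1 Introduction

Many editing and restoration methods built on diffusion models first invert an image to a noise vector and then regenerate it [13]. Both steps solve the probability flow ODE (PF-ODE). To first order, an error in the inverted noise is multiplied by the Jacobian of the generation mapping. It therefore matters whether this Jacobian is large at real images.

Zhang et al. [18] study this question for generation distributions concentrated near finitely many small sets. Their Theorem 4.1 bounds the probability of instability by $\mathcal P_M\ge 1-\epsilon-\delta$. Their main result, Theorem 4.3, asserts that $\epsilon$ and $\delta$ vanish in high dimension for all thresholds $M$ below a quantity $M_0\to\infty$.

In this work, we show that this statement has to be corrected before its proof can be simplified. Its four assertions stand as follows.

| Assertion in [18] | Status |
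|---|---|
| $\delta\to0$ | False for every admissible model (Theorem 3.1). |
| $\epsilon\to0$ | False in general (Remark 3.3). True if the real density is at most $2^n$ (Theorem 3.1). |
| $M_0\to\infty$ | True if the normalized separation of the modes is bounded away from zero (Theorem 3.1). |
| $\mathcal P_M\to1$ | False in general (Theorem 3.2). True under Assumption 4.1, for every fixed $M$ and every $M<M_0$ (Theorem 4.2). |

Our proof of the corrected theorem bounds the Jacobian at each image directly. It needs neither the split into $\epsilon$ and $\delta$, nor the Steiner formula, Stirling asymptotics and infinite-dimensional limit used in [18]. We assume no result of that paper.

**Mechanism of instability.** Low density alone does not cause expansion. For the target $\mathcal N(c,w^2I)$ with small $w$, the density is tiny on almost all of the unit cube. Yet the generation mapping $z\mapsto c+wz$ is a contraction, because such images come from equally unlikely noise. Expansion appears when an image lies *between* modes. Its density is governed by the distance to the nearest mode, while the norm of its inverted noise is reduced by the smaller distance to their convex hull.

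**Main organization.** Section 2 gives the setting and the claimed theorem. Section 3 refutes the claim, and Section 4 states the corrected theorem. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 The probability flow ODE

Let $X\sim\pi_{\rm gen}$ and $Z\sim\mathcal N(0,I)$ be independent vectors in $\mathbb R^n$, and put $X_t=(1-t)X+tZ$. In flow matching form [8, 9], the PF-ODE is

$$\frac{dx_t}{dt}=v(x_t,t),\qquad v(x,t)=\mathbb E[Z-X\mid X_t=x],\qquad t\in[0,1].\tag{1}$$

The *generation mapping* is $G:x_1\mapsto x_0$, and $G^{-1}(x)$ is the *inverted noise* of $x$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $d(x,S)$ is the distance from $x$ to a set $S$.

### 2.2 Measures of instability

**Definition 2.1** (following [18]). The mapping $G$ is *unstable* at $z$ if its Jacobian satisfies $\|J_G(z)\|>1$. The geometric average of the singular values is $\bar{\mathcal E}_G(z)=|\det J_G(z)|^{1/n}\le\|J_G(z)\|$. For a distribution $\pi_{\rm real}$ of real images and $M>0$, the *probability of instability* is

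$$\mathcal P_M=\pi_{\rm real}\{x:\bar{\mathcal E}_G(G^{-1}(x))>M\}.$$

### 2.3 The setting and the claimed theorem

Let $Q=[0,1]^n$, and let $g_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. The following collects Assumptions 4.1–4.4 of [18].

**Assumption 2.1** (Admissible models).

1. The real distribution has support $Q$, on which its density is continuous and satisfies $p_{\rm real}\ge C_0>0$.
2. The generation density is $p_{\rm gen}=\sum_{i=1}^m a_i\,f_i*g_{w_i}$. The weights $a_i>0$ sum to one, and $f_i$ is a probability density carried by an open set $O_i$.
3. The sets $O_i$ have minimum mutual distance $\bar d\sqrt n>0$. Each lies in a closed cube $B_i$ of side $b_i\ll1$, and $\int_{O_i}f_i*g_{w_i}>\alpha_i>0$.

The constants $m$, $\alpha_i$ and $C_0$ do not depend on $n$. We read $b_i\ll1$ as $b:=\max_i b_i\le1/10$. Since $O_i$ models a neighborhood of a training image, we take it to meet $Q$, so $\bar d\le1$. When $m=1$, $\bar d$ may be any number in $(0,1]$. Our counterexample obeys all these conventions with $C_0=1$ and $b$ arbitrarily small, so the refutation does not depend on them.

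Assumption 2.1 is in force from now on. We write

$$w=\min_i w_i,\qquad W=\max_i w_i,\qquad a=\min_i a_i.$$

With $R_n=2n+3\sqrt{2n}$ and $T_M=(2\pi M^2)^{-n/2}e^{-R_n/2}$, the quantities of [18] are

$$\epsilon=\pi_{\rm real}\{p_{\rm gen}(x)\ge T_M\},\qquad \delta=\pi_{\rm real}\{\|G^{-1}(x)\|^2>R_n\},$$

$$M_0=\min_i\,w_i\exp\Big(\frac{\bar d^2}{8w_i}+2+3\sqrt{2/n}\Big).$$

**Claim** ([18, Theorem 4.3]). *As $n\to\infty$, $M_0\to\infty$, and $\epsilon,\delta\to0$ whenever $M<M_0$. Hence $\mathcal P_M\to1$ for every fixed $M>1$.*

## 3 Sparsity and its failure to force instability

We first determine the behavior of $\epsilon$ and $\delta$, and then show that the final conclusion of the Claim also fails.

### 3.1 Behavior of the two error terms

Let $K$ be the closed convex hull of $\bigcup_iO_i$, and let

$$F=\{x\in Q:\ d(x,K)\ge\sqrt n/20\}.$$

**Theorem 3.1** (Low density comes with large noise). *For all large $n$, we have $\operatorname{vol}(Q\setminus F)\le(16n)^{m/2}\,0.42^n$, and every $x\in F$ satisfies*

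$$\|G^{-1}(x)\|^2>R_n\qquad\text{and}\qquad p_{\rm gen}(x)<T_M\quad\text{for all }0<M<M_0.$$

*Consequently, $\liminf\delta\ge C_0>0$. If $p_{\rm real}\le2^n$, then $\delta\to1$, and $\epsilon\to0$ for $M<M_0$. If $\bar d$ is bounded away from zero, then $M_0\to\infty$.*

**Where the earlier argument breaks.** The event $\{\|G^{-1}(x)\|^2>R_n\}$ has vanishing probability under $\pi_{\rm gen}$. The proof in [18] transfers this fact to $\pi_{\rm real}$ by asserting that absolute continuity persists in the infinite-dimensional limit. Absolute continuity does hold for each $n$, but it does not transfer limits. By Theorem 3.1, $\pi_{\rm gen}(F)\to0$ while $\liminf\pi_{\rm real}(F)\ge C_0$.

### 3.2 A sparse model that is stable

Write $\mathbf 1=(1,\dots,1)$.

**Theorem 3.2** (Counterexample). *Fix $m\ge1$ and $0<b\le1/(10m)$. For $n\ge9$, choose $0<w\le b/(8\sqrt{\log n})$ and set*

$$c_i=\frac{i}{4m}\mathbf 1,\qquad O_i=c_i+(-b/2,b/2)^n,\qquad a_i=\frac1m,\qquad w_i=w.$$

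*Let $f_i$ be the density of $\mathcal N(c_i,w^2I)$ conditioned on $O_i$, and let $\pi_{\rm real}$ be uniform on $Q$. This model is admissible, with $C_0=1$, $\alpha_i=1/2$ and $\bar d=1/(4m)-b$. Every $x$ whose coordinates have average at least $1/3$ satisfies*

$$\|J_G(G^{-1}(x))\|\le e^{2m}w.$$

*In particular, for every fixed $M>0$ we have $\mathcal P_M\le e^{-n/18}$ for all large $n$.*

Thus, outside an exponentially small set of images, this generation mapping eventually contracts in every direction.

**Remark 3.3.** The limit $\epsilon\to0$ can fail as well. Keep this $p_{\rm gen}$, for which $\pi_{\rm gen}(Q)\ge1/2$, and take $p_{\rm real}=\frac12+p_{\rm gen}/(2\pi_{\rm gen}(Q))$ on $Q$. This is admissible with $C_0=1/2$. Since $\pi_{\rm gen}(Q\cap\{p_{\rm gen}<T_M\})\le T_M$, we get $\epsilon\ge\frac12-T_M\to\frac12$ for every fixed $M\ge1$.

## 4 A corrected probabilistic guarantee of instability

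We give a pointwise bound, identify the assumption it calls for, and deduce the asymptotic statement.

### 4.1 A pointwise lower bound

**Definition 4.1** (Hull gap). Let $c_i$ be the mean of $f_i$, and let $H$ be the convex hull of $c_1,\dots,c_m$. The *hull gap* of $x$ is

$$\eta(x)=\frac1n\Big(\min_i\frac{w^2}{w_i^2}\,d(x,O_i)^2-d(x,H)^2\Big).$$

For equal widths, it measures how much closer $x$ is to $H$ than to the nearest neighborhood.

**Theorem 4.1** (A hull gap forces instability). *Suppose $W\le1/2$. Every $x\in Q$ with $\eta(x)>0$ satisfies*

$$\bar{\mathcal E}_G(G^{-1}(x))\ \ge\ a^{1/n}\,w\,\exp\Big(\frac{\eta(x)^2}{8w^2}\Big).$$

Admissibility forces $W\to0$ (Lemma A.1), so the condition on $W$ holds in high dimension.

### 4.2 The additional assumption

**Assumption 4.1** (Real images lie between modes). We have $a\ge e^{-n}$ for large $n$, and there is a constant $\eta_0>0$ with $\pi_{\rm real}\{\eta(x)\ge\eta_0\}\to1$.

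The first condition is automatic when the weights do not depend on $n$. The second is what the counterexample lacks. There, the point of $H$ nearest to a typical image is the mode $c_m$ itself, so $\eta(x)\le0$.

### 4.3 Asymptotically almost sure instability

**Theorem 4.2** (Corrected main theorem). *Under Assumptions 2.1 and 4.1, $\mathcal P_M\to1$ for every sequence of thresholds*

$$0<M<M_1:=w\exp\Big(\frac{\eta_0^2}{8w^2}-1\Big).$$

*Moreover, $M_1\to\infty$ and $M_1/M_0\to\infty$. The conclusion therefore holds for every fixed $M$ and for every $M<M_0$.*

The gap arises naturally when the neighborhoods surround training images drawn from $\pi_{\rm real}$.

**Corollary 4.3** (Typical training images). *Suppose that the distance between two independent samples of $\pi_{\rm real}$, divided by $\sqrt n$, converges in probability to some $\ell>0$. Draw $\xi_1,\dots,\xi_m$ independently from $\pi_{\rm real}$, where $m\ge2$. Take any admissible model with nonrandom constants $\alpha_i$, equal widths, $\xi_i\in O_i$, $a\ge e^{-n}$ and $b\le\ell/16$. Then, for every fixed $M$, $\mathcal P_M\to1$ in probability over the training images.*

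For example, the uniform distribution has $\ell=1/\sqrt6$ by the law of large numbers. The results of this section use neither the continuity of $p_{\rm real}$ nor its lower bound.

**Intuitive explanations.** Write $p_{\rm gen}(x)=(2\pi w^2)^{-n/2}e^{-L_w/2}$ and $z=G^{-1}(x)$. The change of variables formula reads

$$\bar{\mathcal E}_G(z)=w\exp\Big(\frac{L_w-\|z\|^2}{2n}\Big).$$

The approach of [18] needs $L_w\gg n$ and $\|z\|^2=O(n)$. In fact, for equal widths, both are of order $n/w^2$ on most of the cube, and only their difference matters. A hull gap makes the difference of order $n/w^2$ too, which overwhelms the prefactor $w$.

## 5 Related works

The closest work is Zhang et al. [18]. The model and the instability measures are theirs. So are three ingredients that we prove again: the use of the change of variables formula, the observation that the widths vanish, and the density bound (A1). Their theorem is quoted as established in [16, 17], and we know of no other proof or earlier correction.

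Controlling the Jacobian along the flow goes back to Kim and Milman [6]. The covariance form in Lemma A.2 follows Mikulincer and Shenfeld [10], who also compute the exponential stretching midway between two Gaussian modes. Wan et al. [15] show that generation contracts the distance to the convex hull of the data. Lemma A.3 adapts their estimate to unequal widths. The noise-level parametrization is standard [5, 13].

Up to scaling, our monotone quantity is the smoothed squared distance of Permenter and Yuan [11]. Its monotonicity and the accompanying speed bound are Euclidean forms of the estimates of Li and Yau [7] and Hamilton [4]. The Li–Yau estimate is applied to diffusion models in [1]. The variance bound in the counterexample is a special case of the Brascamp–Lieb inequality [2]. Corollary 4.3 uses the familiar near-simplex geometry of high-dimensional samples [3].

Salmona et al. [12] and Tam et al. [14] show that separated modes force a large Lipschitz constant or large Jacobian moments for general push-forward maps. Theorem 4.1 is specific to the PF-ODE, but it bounds the determinant at a prescribed image, as a statement about $\pi_{\rm real}$ requires.

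## 6 Conclusion

Sparsity of the generation distribution does not by itself make diffusion reconstruction unstable, and the main theorem of [18] fails as stated. Sparsity combined with a hull gap does give instability with probability tending to one, by a short finite-dimensional argument.

**Limitations.** Theorem 4.2 has a hypothesis that the original claim lacks. Theorem 3.2 shows that some added hypothesis is unavoidable, but we do not claim that ours is necessary. It becomes restrictive when the widths differ greatly. Our results concern the exact PF-ODE and do not contradict the experiments in [18].

**Broader impacts.** This work is theoretical. Arguments that invoke almost sure instability should verify a condition such as Assumption 4.1.

## Appendix A Detailed proofs

The corrected main theorem depends only on Sections A.1, A.4 and A.5.

### A.1 Two lemmas

**Lemma A.1.** *$W\to0$ as $n\to\infty$, at a rate depending only on the constants $\alpha_i$.*

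*Proof.* An isotropic Gaussian gives a cube the most mass when their centers agree. Hence

$$\alpha_i<\int_{B_i}f_i*g_{w_i}\le\Pr\big(|Z_1|\le1/(20w_i)\big)^n.$$

Since $\alpha_i^{1/n}\to1$, this forces $w_i\to0$. ∎

We also record two immediate bounds. Since $f_i$ is carried by $O_i$,

$$p_{\rm gen}(x)\le\max_i\,(2\pi w_i^2)^{-n/2}\,e^{-d(x,O_i)^2/(2w_i^2)}.\tag{A1}$$

Since $\bar d\le1$,

$$M_0\le w_i\,e^{1/(8w_i)+7}\qquad\text{for every }i.\tag{A2}$$

**Regularity.** Condition on the component $i$ and on the point $u\in O_i$ drawn from $f_i$. Then $(X_t,Z-X)$ is Gaussian, and the coordinate variance $(1-t)^2w_i^2+t^2$ of $X_t$ is bounded away from zero on $[0,1]$. Since $u$ ranges over a bounded set, $v$ is a smoothly weighted average of affine fields with bounded coefficients. It is therefore smooth with linear growth, and (1) defines a smooth flow of diffeomorphisms on the closed interval $[0,1]$.

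**Notation.** Let $\mu_i$ be the law of $U_i+\sqrt{w_i^2-w^2}\,Z$, with $U_i\sim f_i$ independent of $Z$. Put $\mu=\sum_ia_i\mu_i$, so that $p_{\rm gen}=\mu*g_w$. For the trajectory of (1) from $x_0=x$ to $x_1=z=G^{-1}(x)$, set

$$s=\frac t{1-t},\qquad\sigma=\sqrt{w^2+s^2},\qquad y_\sigma=\frac{x_t}{1-t}.$$

Then $y_w=x$. As $\sigma\to\infty$,

$$\frac{y_\sigma}{\sigma}=\frac{x_t}{\sqrt{(1-t)^2w^2+t^2}}\longrightarrow z,$$

and the Jacobians with respect to $x$ converge as well. Define

$$L(y,\sigma)=-2\log\int e^{-\|y-u\|^2/(2\sigma^2)}\mu(du)\ \ge0,\qquad L_\sigma=L(y_\sigma,\sigma).$$

Let $\bar u_\sigma$ and $\Sigma_\sigma$ be the mean and covariance of the probability measure

$$\nu_\sigma(du)=e^{L_\sigma/2-\|y_\sigma-u\|^2/(2\sigma^2)}\mu(du).$$

A dot denotes $d/d\sigma$.

**Lemma A.2.** *Along every trajectory:*

1. $\dot y_\sigma=(y_\sigma-\bar u_\sigma)/\sigma=-\sigma\nabla\log(\mu*g_\sigma)(y_\sigma)$.
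2. *$L_\sigma$ is nonincreasing with limit $\|z\|^2$, and $\|\dot y_\sigma\|^2\le L_\sigma$.*
3. *The Jacobian satisfies*

$$\bar{\mathcal E}_G(z)=w\exp\Big(\frac{L_w-\|z\|^2}{2n}\Big),\qquad\|J_G(z)\|\le w\exp\int_w^\infty\frac{\|\Sigma_\sigma\|}{\sigma^3}\,d\sigma.$$

*Proof.* (1) The PF-ODE gives $dy/ds=x_t+(1-t)v(x_t,t)=\mathbb E[Z\mid X_t=x_t]$. Write $X=Y+wZ'$ with $Y\sim\mu$ and an independent standard Gaussian $Z'$. Then $X_t/(1-t)=Y+wZ'+sZ$. Given $X_t=x_t$, the law of $Y$ is $\nu_\sigma$. Given also $Y=u$, the mean of $Z$ is $s(y_\sigma-u)/\sigma^2$. Dividing by $d\sigma/ds=s/\sigma$ gives the first equality. The second follows by differentiating $\mu*g_\sigma$.

(2) At the point $(y_\sigma,\sigma)$,

$$\nabla_yL=\frac{2(y_\sigma-\bar u_\sigma)}{\sigma^2},\qquad\partial_\sigma L=-\frac{2}{\sigma^3}\big(\|y_\sigma-\bar u_\sigma\|^2+\operatorname{tr}\Sigma_\sigma\big).$$

Together with part 1, this gives

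$$\dot L_\sigma=-2\sigma^{-3}\operatorname{tr}\Sigma_\sigma\le0.\tag{A3}$$

For each $u$ we have $(y_\sigma-u)/\sigma\to z$, so $L_\sigma\to\|z\|^2$ by bounded convergence. By Jensen's inequality,

$$e^{\|\dot y_\sigma\|^2/2}\le\int e^{\|y_\sigma-u\|^2/(2\sigma^2)}\nu_\sigma(du)=e^{L_\sigma/2}.$$

(3) The derivative of $\bar u_\sigma$ with respect to $y_\sigma$ is $\Sigma_\sigma/\sigma^2$. By part 1, the matrix $A_\sigma=\sigma^{-1}\,\partial y_\sigma/\partial x$ therefore satisfies

$$\dot A_\sigma=-\sigma^{-3}\Sigma_\sigma A_\sigma,\qquad A_w=I/w,\qquad A_\infty=J_G(z)^{-1}.$$

Liouville's formula and (A3) give $\det A_\infty=w^{-n}e^{(\|z\|^2-L_w)/2}$, which is the first assertion. For any nonzero vector $\omega$, we have $\frac{d}{d\sigma}\log\|A_\sigma\omega\|\ge-\sigma^{-3}\|\Sigma_\sigma\|$. Integrating gives the second. ∎

### A.2 Proof of Theorem 3.1

We first show that inversion moves away from the hull $K$.

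**Lemma A.3.** *Let $\omega$ be a unit vector and $\beta=\max_{u\in K}\langle\omega,u\rangle$. If $\langle\omega,x\rangle>\beta$, then $\langle\omega,y_\sigma\rangle>\beta$ for all $\sigma\ge w$. Moreover, $\|G^{-1}(x)\|\ge d(x,K)/W$ for every $x$.*

*Proof.* Put $\sigma_i^2=\sigma^2+w_i^2-w^2$, so that $\mu*g_\sigma=\sum_ia_if_i*g_{\sigma_i}$. By Lemma A.2(1), $\dot y_\sigma$ is a weighted average of vectors $\sigma(y_\sigma-u)/\sigma_i^2$ with $u\in O_i$. As long as $\phi(\sigma)=\langle\omega,y_\sigma\rangle-\beta$ is positive, it follows that

$$\dot\phi\ge\frac{\sigma\,\phi}{\sigma^2+W^2-w^2}.$$

Thus $\phi$ stays positive, and $\phi(\sigma)/\sqrt{\sigma^2+W^2-w^2}$ is nondecreasing. Letting $\sigma\to\infty$ gives $\langle\omega,z\rangle\ge\phi(w)/W$. For $x\notin K$, let $\omega$ point from the nearest point of $K$ toward $x$. Then $\phi(w)=d(x,K)$, which proves the last assertion. ∎

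*Proof of Theorem 3.1.* **Volume.** Let $V$ be the affine span of the centers of the cubes $B_i$, of dimension $k<m$. Each $B_i$ lies within distance $\sqrt n/20$ of $V$, and by convexity so does $K$. Hence every $x\in Q\setminus F$ has $d(x,V)\le\sqrt n/10$, that is, $1\le e^{n/2-50\,d(x,V)^2}$.

The projection of $Q$ onto $V$ has diameter at most $\sqrt n$, so its $k$-dimensional volume is at most $n^{k/2}$. Integrating over the directions orthogonal to $V$ gives

$$\operatorname{vol}(Q\setminus F)\le n^{k/2}e^{n/2}(\pi/50)^{(n-k)/2}\le(16n)^{m/2}\,0.42^n.$$

**Noise and density.** Let $x\in F$, and note that $R_n\le7n$. By Lemmas A.3 and A.1, $\|G^{-1}(x)\|^2\ge n/(400W^2)>R_n$ for large $n$. For $M<M_0$, the bounds (A1) and (A2) give

$$\frac1n\log\frac{p_{\rm gen}(x)}{T_M}\le\max_i\Big(\frac1{8w_i}-\frac1{800w_i^2}\Big)+11.$$

The right side tends to $-\infty$ by Lemma A.1.

**Limits.** For large $n$ we now have $\delta\ge\pi_{\rm real}(F)\ge C_0\operatorname{vol}(F)$ and $\epsilon\le\pi_{\rm real}(Q\setminus F)$. Since $\operatorname{vol}(F)\to1$, we get $\liminf\delta\ge C_0$. If $p_{\rm real}\le2^n$, then $\pi_{\rm real}(Q\setminus F)\le(16n)^{m/2}\,0.84^n\to0$, so $\delta\to1$ and $\epsilon\to0$. Finally, if $\bar d$ is bounded away from zero, then $w_ie^{\bar d^2/(8w_i)}\to\infty$ for each $i$, so $M_0\to\infty$. ∎

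### A.3 Proof of Theorem 3.2

*Proof.* **Admissibility.** The cubes $O_i$ lie in $Q$, and consecutive ones are at distance $(1/(4m)-b)\sqrt n$. Only the mass condition remains. Let $\zeta,\zeta'\sim\mathcal N(0,w^2I)$ be independent. With probability at least $1-4ne^{-b^2/(32w^2)}\ge1-4/n$, all their $2n$ coordinates are smaller than $b/4$ in absolute value. On this event, both $c_i+\zeta$ and $c_i+\zeta+\zeta'$ lie in $O_i$. Hence

$$\int_{O_i}f_i*g_w=\Pr(c_i+\zeta+\zeta'\in O_i\mid c_i+\zeta\in O_i)\ge1-\frac4n>\frac12.$$

Now fix $x$ with coordinate average at least $1/3$. Since the widths are equal, $\mu_j$ has density $f_j$. Write $\nu_\sigma=\sum_jq_j\nu_{\sigma,j}$, where $\nu_{\sigma,j}$ is $\nu_\sigma$ conditioned on $O_j$.

**The weights.** Points of $K$ have coordinate average at most $1/4+b/2<1/3$. Lemma A.3, with $\omega=\mathbf 1/\sqrt n$, gives $\langle y_\sigma-u,\mathbf 1\rangle>0$ for all $u\in K$. For $j<m$, the vector $\Delta_j=c_m-c_j$ is a positive multiple of $\mathbf 1$. Therefore

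$$\|y_\sigma-(u-\Delta_j)\|^2\ge\|y_\sigma-u\|^2+\|\Delta_j\|^2\qquad(u\in O_m).$$

Since $f_j$ is the translate of $f_m$ by $-\Delta_j$ and $a_j=a_m$, we obtain

$$q_j\le q_j/q_m\le e^{-\|\Delta_j\|^2/(2\sigma^2)}.$$

**The components.** Each $\nu_{\sigma,j}$ is a product of one-dimensional Gaussians of variance $\tau^2=(w^{-2}+\sigma^{-2})^{-1}\le w^2$, each conditioned on an interval. Such conditioning does not increase the variance. Indeed, let $\psi(u)\propto e^{-(u-\theta)^2/(2\tau^2)}$ be a density on $(l_1,l_2)$ with mean $\bar u$. Integration by parts shows that its variance is

$$\int_{l_1}^{l_2}(u-\bar u)(u-\theta)\psi(u)\,du=\tau^2-\tau^2\big[(u-\bar u)\psi(u)\big]_{l_1}^{l_2}\le\tau^2.$$

Thus $\operatorname{Cov}(\nu_{\sigma,j})\preceq w^2I$. For $j<m$, the means of $\nu_{\sigma,j}$ and $\nu_{\sigma,m}$ lie in $O_j$ and $O_m$. Their distance is at most $\|\Delta_j\|+b\sqrt n\le1.4\|\Delta_j\|$, because $\|\Delta_j\|\ge\sqrt n/(4m)$.

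**The Jacobian.** In any direction, the variance of $\nu_\sigma$ is at most its second moment about the mean of $\nu_{\sigma,m}$. Hence

$$\|\Sigma_\sigma\|\le w^2+2\sum_{j<m}\|\Delta_j\|^2e^{-\|\Delta_j\|^2/(2\sigma^2)}.$$

We have $\int_w^\infty w^2\sigma^{-3}d\sigma=1/2$ and $\int_0^\infty D^2\sigma^{-3}e^{-D^2/(2\sigma^2)}d\sigma=1$ for every $D>0$. Lemma A.2(3) therefore gives

$$\|J_G(G^{-1}(x))\|\le w\,e^{1/2+2(m-1)}\le e^{2m}w.$$

This bound tends to zero. By Hoeffding's inequality, a uniform point of $Q$ has coordinate average below $1/3$ with probability at most $e^{-2n(1/6)^2}=e^{-n/18}$. ∎

### A.4 Proof of Theorem 4.1

*Proof.* We bound $\|z\|^2$ by evaluating $L_\sigma$ at one intermediate noise level. Let $c=\sum_i\lambda_ic_i$ be the point of $H$ nearest to $x$, written as a convex combination. Put

$$h=\|x-c\|,\qquad\rho=w\sqrt{L_w},\qquad\eta=\eta(x).$$

Since $x\in Q$ and each $O_i$ meets $Q$, we have $\eta\le1$. Since $e^{-L_w/2}=(2\pi w^2)^{n/2}p_{\rm gen}(x)$ and $w\le w_i$, the bound (A1) gives $L_w\ge\min_id(x,O_i)^2/w_i^2$. Hence $\rho^2-h^2\ge n\eta$.

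Choose $r=\eta/2$ and $\sigma=w/r\ge w$. By Lemma A.2(2), the trajectory has speed at most $\rho/w$, so $\|y_\sigma-x\|\le(1/r-1)\rho$. The triangle inequality and convexity of the square give

$$r^2\|y_\sigma-c\|^2\le\big((1-r)\rho+rh\big)^2\le(1-r)\rho^2+rh^2\le\rho^2-rn\eta.\tag{A4}$$

The probability measure $\tilde\mu=\sum_i\lambda_i\mu_i$ has mean $c$ and satisfies $\mu\ge a\tilde\mu$. Its total variance is at most its second moment about the center of $Q$, which is at most $(1/2+b)^2n+W^2n\le n$. By Lemma A.2(2) and Jensen's inequality for $\tilde\mu$,

$$\|z\|^2\le L_\sigma\le2\log\frac1a+\frac{\|y_\sigma-c\|^2+n}{\sigma^2}.$$

Substituting $\sigma=w/r$ and using (A4), we obtain

$$\|z\|^2\le2\log\frac1a+\frac{\rho^2-rn\eta+r^2n}{w^2}=2\log\frac1a+L_w-\frac{n\eta^2}{4w^2}.$$

The identity in Lemma A.2(3) now gives the stated bound. ∎

### A.5 Proof of Theorem 4.2

*Proof.* For large $n$, we have $W\le1/2$ by Lemma A.1 and $a^{1/n}\ge e^{-1}$ by Assumption 4.1. Theorem 4.1 then gives $\bar{\mathcal E}_G(G^{-1}(x))\ge M_1>M$ whenever $x\in Q$ and $\eta(x)\ge\eta_0$. Hence

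$$\mathcal P_M\ge\pi_{\rm real}\{\eta(x)\ge\eta_0\}\to1.$$

Since $w\to0$, we have $M_1\to\infty$. By (A2), $\log(M_1/M_0)\ge\eta_0^2/(8w^2)-1/(8w)-8\to\infty$. ∎

### A.6 Proof of Corollary 4.3

*Proof.* Draw $x\sim\pi_{\rm real}$ independently of the training images. Let $S$ be the event that all pairwise distances among $x,\xi_1,\dots,\xi_m$ lie between $0.999\,\ell\sqrt n$ and $1.001\,\ell\sqrt n$. Since $m$ is fixed, $\Pr(S)\to1$.

The set $O_i$ and the points $\xi_i$ and $c_i$ lie in $B_i$, whose diameter is at most $\ell\sqrt n/16$. On $S$, it follows that $d(x,O_i)\ge0.936\,\ell\sqrt n$ for every $i$. By the parallelogram law,

$$\Big\|x-\frac{\xi_1+\xi_2}2\Big\|^2\le\Big(1.001^2-\frac{0.999^2}4\Big)\ell^2n\le0.8675^2\,\ell^2n.$$

Thus $d(x,H)\le\|x-(c_1+c_2)/2\|\le0.93\,\ell\sqrt n$, and

$$\eta(x)\ge(0.936^2-0.93^2)\,\ell^2>\ell^2/100.$$

The rate in Lemma A.1 does not depend on the training images. For fixed $M$ and large $n$, Theorem 4.1 therefore gives $\mathcal P_M\ge\Pr(S\mid\xi_1,\dots,\xi_m)$. The right side tends to one in probability, by Markov's inequality applied to its complement. ∎
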